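\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hC}{\hat{\mathcal{C}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Dest}{\Delta_{\mathrm{est}}}
\newcommand{\Dapp}{\Delta_{\mathrm{app}}}
\renewcommand{\epsilon}{\varepsilon}

\title{Confidence Sets for Cluster Labels without Coverage Loss}
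\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence set for a cluster label must be calibrated without seeing any labels. The weighted conformal method of Nath, Hur and Allen guarantees coverage $1-\alpha$ minus the total variation error of an estimate of the conditional label law. We replace this loss by the minimum of that estimation error and the approximation error of an arbitrary user-specified model. The new bound is never weaker, and on the model the loss is zero in finite samples, even if the label law is not identifiable. For every weakly closed model, the sets asymptotically have the smallest size compatible with this guarantee. Two further constructions give rates. The first is valid for all Gaussian mixtures, and at nondegenerate mixtures and almost every level it exceeds the oracle size by $O(1/n)$, an order that cannot be improved. The second is a closed formula that calibrates any clustering algorithm, in any dimension, when the clusters satisfy an isoperimetric inequality. On this nonparametric class, no estimator makes the earlier loss vanish.
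\end{abstract}

\section{Introduction}

Cluster assignments are often passed to later analyses as though they had been observed, although points between two groups could belong to either. One way to report this ambiguity is to attach to each point a set of labels that contains its latent label with a prescribed probability. With labeled data, conformal prediction provides such sets in finite samples \cite{vovk}, and thresholding the class probabilities gives the smallest ones \cite{sadinle}. In clustering, the labels on which one would calibrate are missing.

Hur, Nath and Allen \cite{hur} formulated this problem and proposed calibrating on labels sampled from a soft clustering. Their coverage bound loses a consistency term and a stability term. Nath, Hur and Allen \cite{nath} removed the stability term using weighted conformal prediction \cite{tibshirani}. Their main result, Theorem~2, loses the expected total variation distance between the estimated and true label laws. They regard consistent estimation of that law as intrinsic to the problem, and they leave its verification for nonlinear clusters open.

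Other guarantees concern different assumptions or targets. For two clusters, Leclerc and Seiler \cite{leclerc} obtain nominal coverage if the algorithmic labels are symmetric flips of the truth and the fitted classifier orders the two noisy classes correctly at every point. Zheng, Zhou and Zhu \cite{zheng} cover a latent response distribution from a specified class in finite samples. When the mixture components are unknown, their output is a set of distributions and not a set of cluster labels. Plug-in approaches to related problems include false membership rate control \cite{marandon} and empirical Bayes coverage sets \cite{kim}.

In this paper, we show that valid coverage does not require a consistent estimate of the label law. We calibrate simultaneously against every law in a model, and we allow each law an extra amount of miscoverage that grows with its disagreement with the unlabeled data. The allowance has nonpositive mean at the true law, so it costs no coverage.

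Several ingredients have precedents. Guarding against all laws compatible with the data is the idea behind \cite{berger,ignatiadis,armstrong}, and e-posteriors \cite{grunwald} discount laws by the evidence against them. Optimal prediction sets under partial identification are studied for interval outcomes in \cite{liu}. Our allowance has the form of an augmented Lagrangian \cite{rockafellar}. Asymptotic second-order corrections of parametric prediction regions are classical \cite{beran,bnc}. Wei et al.\ \cite{wei} bound clustering error by boundary mass under an expansion assumption, and a related indivisibility condition appears in \cite{schiebinger}. Our third construction develops their principle into a sharp calibration formula.

\paragraph{Our Contribution} First, Theorem~\ref{thm:main} strengthens Theorem~2 of \cite{nath} under the same sampling assumptions. Its loss is never larger and is zero on any chosen model. For weakly closed models, no procedure with this guarantee has asymptotically smaller sets, at any covariate distribution. Second, Theorem~\ref{thm:gauss} shows that for Gaussian mixtures the estimation error costs nothing in coverage and only its square in size, which gives the optimal order $1/n$. Third, Theorem~\ref{thm:connected} gives an explicit, dimension-free calibration for arbitrary clustering algorithms and nonlinear clusters.

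\section{Certified Cluster Sets: Coverage Guarantees}

\subsection{Problem Formulation}

We use the setting of \cite{hur,nath}. Fix $K\ge2$ and $\alpha\in(0,1)$. The pairs $(X_i,Y_i^*)$, $i\le n+1$, are i.i.d.\ from a law $P^*$ on $\R^p\times[K]$, and only $X_1,\dots,X_n$ are used to build the set. They are split into a training part $\cI_{tr}$ and a calibration part $\cI_{ca}$ of size $N$.

A \emph{rule} is a Borel map $C\colon\R^p\to2^{[K]}$. Its miscoverage under a joint law $Q$ and its size are
\[
R_Q(C)=\min_{\sigma\in\cS_K}Q\bigl(\sigma(Y)\notin C(X)\bigr),\qquad S(C)=\E_{X\sim P_X^*}|C(X)|,
\]
where $\cS_K$ is the set of permutations of $[K]$. A \emph{randomized rule} is a rule that depends, jointly measurably, on a random seed, and for it $R_Q$ and $S$ are averaged over the seed. The oracle alignment $\hat\sigma_o^*$ of \cite{hur,nath} is the permutation attaining $R_{P^*}$ for the realized output $\hC$. Thus the \emph{coverage} of a procedure is
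\[
\P\bigl(\hat\sigma_o^*(Y_{n+1}^*)\in\hC(X_{n+1})\bigr)=1-\E R_{P^*}(\hC).
\]

A \emph{label law} $q$ is a conditional distribution of $Y$ given $X$, and $p^*$ is the true one. Write $R_q=R_{P_X^*\times q}$ and
\[
d(q,q')=\min_{\sigma\in\cS_K}\E_{X\sim P_X^*}\TV\bigl(q(\cdot\mid X),\sigma\circ q'(\cdot\mid X)\bigr).
\]
Since $R_Q$ is unchanged by relabeling $Q$, every randomized rule satisfies
\begin{equation}\label{eq:transfer}
|R_Q(C)-R_{Q'}(C)|\le\TV(Q,Q'),\qquad |R_q(C)-R_{q'}(C)|\le d(q,q').
\end{equation}

\begin{definition}
A \emph{model} $\cM$ is a nonempty set of laws on $\R^p\times[K]$ that is closed under relabeling. Its \emph{identified set} is $\cQ^*=\{q:P_X^*\times q\in\cM\}$. For a family $\cQ$ of label laws, let
\[
\OPT(\cQ)=\inf\{S(C):C\text{ is a randomized rule with }R_q(C)\le\alpha\text{ for all }q\in\cQ\}.
\]
The \emph{oracle size} $S^*=\OPT(\{p^*\})$ is the best size available when $P^*$ is known.
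\end{definition}

\subsection{Prelude: Calibration to an Estimated Label Law and Its Limitations}\label{sec:prelude}

Let $\hat p$ be a label law estimated from the training split. Theorem~2 of \cite{nath} states that weighted conformal clustering has coverage at least
\begin{equation}\label{eq:source}
1-\alpha-\min_{\sigma\in\cS_K}\E_{tr}\E_X\TV\bigl(\hat p(\cdot\mid X),\sigma\circ p^*(\cdot\mid X)\bigr).
\end{equation}
Put $\Dest=\E_{tr}\,d(\hat p,p^*)$. This is at most the loss in \eqref{eq:source}, because the minimum is now inside the expectation.

The loss cannot be removed for all laws by an informative procedure. If $Y^*$ is uniform and independent of $X$, the coverage equals $\E S(\hC)/K$. Procedures see only covariates, so one that is valid for every law has expected size at least $(1-\alpha)K$ under every law. A model is therefore necessary.

Even under a natural model, estimating $p^*$ may be impossible. Let $X=\ell Y+Z$, where $\ell>0$, $Y$ is a fair sign, and $Z$ is independent centered Gaussian or Laplace noise. The pairs $(X,Y)$ and $(X,\operatorname{sign}X)$ have the same covariate law. In both, each cluster is a $1$-Lipschitz image of $Z$, since the clusters of the second pair are the laws of $\pm|\ell+Z|$. The two label laws are at distance $\P(Z>\ell)$. By the triangle inequality, every estimator at every sample size has
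\begin{equation}\label{eq:floor}
\Dest\ge\tfrac12\,\P(Z>\ell)
\end{equation}
under one of the two laws, however small $\alpha$ is.

\subsection{A Construction without Loss on the Model}

Let $\phi\colon\R^p\to\mathbb H$ be the Hilbert space feature map with $\langle\phi(x),\phi(x')\rangle=e^{-\|x-x'\|^2/2}$. Write $m_Q=\E_Q\phi(X)$, $m^*=m_{P^*}$ and $\hat m=N^{-1}\sum_{i\in\cI_{ca}}\phi(X_i)$. Choose a number $L$ and a vector $\lambda\in\mathbb H$, the latter possibly depending on the training split, with
\begin{equation}\label{eq:tuning}
1\le L\le\alpha N/2,\qquad\|\lambda\|^2\le2\alpha L.
\end{equation}
If $N<2/\alpha$, we simply return $[K]$. Define
\begin{equation}\label{eq:U}
T(Q)=\langle\lambda,m_Q-\hat m\rangle+L\|m_Q-\hat m\|^2-\frac LN,\qquad
U(C)=\sup_{Q\in\cM}\{R_Q(C)-T(Q)\}.
\end{equation}
Call a randomized rule \emph{certified} if $U(C)\le\alpha$. Since $T(Q)\ge-\|\lambda\|^2/(4L)-L/N\ge-\alpha$, the rule $C\equiv[K]$ is always certified. Lemma~\ref{lem:valid} shows that any certified rule, however it is selected, loses at most
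\[
\Dapp=\inf_{Q\in\cM}\Bigl\{\TV(P^*,Q)+\sqrt{2\alpha L}\,\|m_Q-m^*\|+L\|m_Q-m^*\|^2\Bigr\}\le\inf_{q\in\cQ^*}d(q,p^*).
\]
No estimator appears in this quantity, and it is zero when $P^*\in\cM$.

It remains to select a small certified rule. Enumerate as $D_0\equiv[K],D_1,D_2,\dots$ the rules for which every set $\{x:y\notin D_j(x)\}$ is a finite union of closed boxes with rational corners. Let $\beta_0=0$ and $\beta_j=\sqrt{\log(2K!\,j^2N)/(2N)}$ for $j\ge1$, and put
\begin{align*}
\tilde S(D_j)&=\frac1N\sum_{i\in\cI_{ca}}|D_j(X_i)|+K\beta_j,\\
\tilde R(D_j)&=\min_{\sigma\in\cS_K}\frac1N\sum_{i\in\cI_{ca}}\sum_{y}\hat p(y\mid X_i)\,1\{\sigma(y)\notin D_j(X_i)\}+\beta_j.
\end{align*}
Extend both linearly to the countable family $\mathfrak D$ of finite mixtures of the $D_j$ with rational weights.

\begin{algorithm}[!htbp]
\caption{Certified Cluster Sets}\label{alg:main}
\begin{algorithmic}[1]
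\REQUIRE Covariates, level $\alpha$, model $\cM$, penalty $L$.
\STATE Fit any label law $\hat p$ on the training split, and set $\lambda=0$.
\STATE Keep the $D\in\mathfrak D$ with $U(D)\le\alpha$.
\STATE Among these, keep those with $\tilde R(D)\le\alpha-1/N$. (The rule $D_0$ always survives.)
\RETURN a draw from the first survivor, in a fixed enumeration of $\mathfrak D$, whose $\tilde S$ is within $1/N$ of the infimum over survivors.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Finite-sample coverage and optimal size]\label{thm:main}
Let $P^*$, $\cM$ and the estimator $\hat p$ be arbitrary, and let $\hC$ be the output of Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[(a)] At every sample size,
\[
\P\bigl(\hat\sigma_o^*(Y_{n+1}^*)\in\hC(X_{n+1})\bigr)\ge1-\alpha-\min\{\Dest,\Dapp\}.
\]
In particular, \eqref{eq:source} always holds, and the coverage is at least $1-\alpha$ if $P^*\in\cM$.
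\item[(b)] Suppose $\cM$ is closed under weak convergence, $L\to\infty$, $L/N\to0$, and $\E d(\hat p,\bar p)\to0$ for some label law $\bar p$, which need not be correct. Then $\E S(\hC)\to\OPT(\cQ^*\cup\{\bar p\})$.
\item[(c)] Suppose $\E d(\hat p,\bar p)\to0$. Every sequence of procedures $\hC'$ with coverage at least $1-\alpha$ on $\cM$, and at least $1-\alpha-\Dest$ under all laws, has $\liminf\E S(\hC')\ge\OPT(\cQ^*\cup\{\bar p\})$.
\end{enumerate}
If Step~3 is omitted, no estimator is needed, and the statements hold with $\Dest$ replaced by $\infty$ and the references to $\hat p$, $\bar p$ and \eqref{eq:source} deleted.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. For (b), the quadratic term makes laws with the wrong covariate distribution irrelevant, and compactness shows that the remaining laws are close to the identified set. Since $R_q$ is invariant under relabeling, the following is immediate.

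\begin{corollary}\label{cor:oracle}
Suppose $\cM$ is weakly closed, $P^*\in\cM$, and $d(q,p^*)=0$ for all $q\in\cQ^*$. Let $L\to\infty$ and $L/N\to0$. If Step~3 is omitted, or if $\Dest\to0$, then Algorithm~\ref{alg:main} has coverage at least $1-\alpha$ at every sample size, and $\E S(\hC)\to S^*$.
\end{corollary}

\subsection{A Second-Order Construction for Gaussian Mixtures}

The linear term in \eqref{eq:U} serves to cancel the first-order dependence of the miscoverage on $Q$. We carry this out for the model $\cG$ of all laws whose clusters of positive weight are Gaussian. Weights, means and covariances are unrestricted, so clusters may be empty, singular or identical. This model is weakly closed.

Let $\Theta$ be the open set of parameters $\theta=(\pi_1,\dots,\pi_{K-1},(\mu_k,\Sigma_k)_{k\le K})$ with all $K$ weights positive, $\Sigma_k\succ0$, and distinct pairs $(\mu_k,\Sigma_k)$. Write $P_\theta$ for the joint law, $m_\theta=m_{P_\theta}$, and $J_\theta$ for the derivative of $\theta\mapsto m_\theta$. For a fixed rule $C$, let
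\[
\rho_\theta(C)=P_\theta(Y\notin C(X)),\qquad g_\theta(C)=\nabla_\theta\rho_\theta(C).
\]
The oracle rule is $C_\theta(x)=\{y:p_\theta(y\mid x)>t_\theta\}$, where $t_\theta$ is the smallest threshold with $\rho_\theta(C_\theta)=\alpha$. By Lemma~\ref{lem:gauss}, $t_\theta$ exists and $J_\theta$ is injective. We may therefore set
\[
\lambda(\theta)=J_\theta(J_\theta^\top J_\theta)^{-1}g_\theta(C_\theta).
\]

\begin{algorithm}[!htbp]
\caption{Certified Thresholding for Gaussian Mixtures}\label{alg:gauss}
\begin{algorithmic}[1]
\REQUIRE Covariates with $|\cI_{tr}|\ge N$, level $\alpha$, penalty $L$.
\STATE Let $m_{tr}$ be the training mean of $\phi$. Choose a rational $\tilde\theta\in\Theta$ minimizing $\|m_\theta-m_{tr}\|$ to within $1/N$. Set $\lambda=\lambda(\tilde\theta)$ if this satisfies \eqref{eq:tuning}, and $\lambda=0$ otherwise.
\STATE Fit any label law $\hat p$ on the training split. With $\zeta$ uniform on $[0,1]$, define the randomized rules $C_t(x)=\{y:\hat p(y\mid x)>t+\zeta/N\}$.
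\RETURN a draw from $C_{\hat t}$, where $\hat t$ is the largest $t\in[-1,1]$ with $U(C_t)\le\alpha$ for $\cM=\cG$.
\end{algorithmic}
\end{algorithm}

The threshold $\hat t$ exists because $C_{-1}\equiv[K]$ and $t\mapsto R_Q(C_t)$ is $N$-Lipschitz for every $Q$. We measure the error of $\hat p$ by
\[
\epsilon=\min_{\sigma\in\cS_K}\,\sup_{x,y}\frac{|\hat p(\sigma(y)\mid x)-p^*(y\mid x)|}{1+\|x\|^2}.
\]

\begin{theorem}[Finite-sample coverage at second-order cost]\label{thm:gauss}\leavevmode
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:gauss} has coverage at least $1-\alpha-\Dapp$ under every law, and hence at least $1-\alpha$ on all of $\cG$.
\item[(b)] Let $P^*=P_{\theta^*}$ with $\theta^*\in\Theta$. For Lebesgue-almost every $\alpha$ there are $L_0$ and $c$, depending only on $(\theta^*,\alpha)$, such that for $L_0\le L\le\alpha N/2$,
\[
\E S(\hC)\le S^*+c\bigl(\E\epsilon^2+L/N\bigr).
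\]
For $\hat p=p_{\tilde\theta}$ we have $\E\epsilon^2\le c/N$.
\item[(c)] Let $P_v$ be the law of $(v+Y+Z,Y)$, where $Y$ is a fair sign and $Z\sim N(0,1)$ is independent. Any procedure with coverage at least $1-\alpha$ at both $v=0$ and $v=1/(2\sqrt n)$ has expected size at least $S^*+c_\alpha/n$ at one of them, where $c_\alpha>0$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}
With an equal split, $\hat p=p_{\tilde\theta}$ and a large fixed $L$, the excess size is $O(1/n)$. Letting $L\to\infty$ arbitrarily slowly gives $O(L/n)$ without knowledge of $L_0$. By comparison, \eqref{eq:source} loses order $n^{-1/2}$ in coverage with a root-$n$ estimator. The choice of $L$ does not affect validity on $\cG$.
\end{remark}

\subsection{A Tractable Construction for Connected Clusters}

The preceding algorithms optimize over the model. For the following nonparametric model, counting calibration points is enough. It requires that a single cluster have no bottleneck.

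\begin{definition}\label{def:connected}
For $\kappa>0$, a probability measure $\nu$ on $\R^p$ is \emph{$\kappa$-connected} if, for every $1$-Lipschitz $f$ and all $s\le t$ with $\nu(f<t)\le1/2$,
\begin{equation}\label{eq:connected}
\nu(f<s)\le e^{-\kappa(t-s)}\,\nu(f<t).
\end{equation}
Let $\cM_\kappa$ be the set of laws whose clusters of positive weight are all $\kappa$-connected.
\end{definition}

This is an integrated Cheeger inequality. Let $\nu$ be a standard Gaussian measure in any dimension, or the one-dimensional measure with density $\frac\kappa2e^{-\kappa|z|}$. If $F$ is the corresponding univariate distribution function, the $r$-neighborhood of any Borel set $A$ has measure at least $F(F^{-1}(\nu(A))+r)$ \cite{borell,talagrand}. Taking $A=\{f<s\}$ shows that these measures are $\sqrt{2/\pi}$-connected and $\kappa$-connected, respectively. A $\Lambda$-Lipschitz image of a $\kappa$-connected measure is $(\kappa/\Lambda)$-connected. For suitable $\kappa$, the model therefore contains noisy arcs and circles, outputs of Lipschitz generative networks with Gaussian input, and both laws in Section~\ref{sec:prelude}.

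We represent a clustering by \emph{margins}: $1$-Lipschitz functions $f_1,\dots,f_K$ such that the sets $\{f_k>0\}$ are disjoint. Every algorithm provides margins. Given nonempty training clusters $\mathcal T_k$, take
$f_k(x)=\frac12\{\min_{j\ne k}\operatorname{dist}(x,\mathcal T_j)-\operatorname{dist}(x,\mathcal T_k)\}$.
Given a partition of $\R^p$ into nonempty regions $E_k$, take the signed distances $f_k(x)=\operatorname{dist}(x,E_k^c)-\operatorname{dist}(x,E_k)$. For a width $h>0$, define cores $A_k$, collars $B_k$, and a radius function by
\[
A_k=\{f_k>h\},\quad B_k=\{|f_k|\le h\},\quad B=\bigcup_kB_k,\quad
r(b)=\max\Bigl\{0,\frac1\kappa\log\frac{b}{2\alpha\sinh(\kappa h)}\Bigr\}.
\]
For a covariate law $P$, let $\gamma(P)=\min_k\{(1-e^{-2\kappa h})P(A_k)-P(B_k)\}$.

\begin{algorithm}[!htbp]
\caption{Collar Calibration}\label{alg:collar}
\begin{algorithmic}[1]
\REQUIRE Covariates, level $\alpha$, connectivity $\kappa$.
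\STATE Obtain margins $f_1,\dots,f_K$ and a width $h$ from the training split by any method.
\STATE Let $\hat P$ be the empirical calibration law. If $\gamma(\hat P)\le\tau:=\sqrt{2\log(1/\alpha)/N}$, return $\hC\equiv[K]$.
\STATE Otherwise, set $\hat b=(1+N\hat P(B))/(N+1)$.
\RETURN $\hC(x)=\{k:f_k(x)\ge-r(\hat b)\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Dimension-free coverage for any clustering algorithm]\label{thm:connected}
Let $\hC$ be the output of Algorithm~\ref{alg:collar}, and let $\cQ^*$ be the identified set of $\cM_\kappa$.
\begin{enumerate}
\item[(a)] For every $P^*$, $N$ and $p$, the coverage is at least $1-\alpha-\inf_{q\in\cQ^*}d(q,p^*)$. In particular, it is at least $1-\alpha$ on $\cM_\kappa$.
\item[(b)] Condition on the training split, and suppose $\gamma:=\gamma(P_X^*)\ge2\tau$. For every $s>0$, with probability at least $1-Ke^{-N\gamma^2/8}-e^{-2Ns^2}$,
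\[
\hC(x)\subseteq\bigl\{k:f_k(x)\ge-r\bigl(P_X^*(B)+s+1/N\bigr)\bigr\}\quad\text{for all }x.
\]
\item[(c)] The radius is sharp. Let $X=\ell Y^*+Z$, where $Y^*$ is a fair sign and $Z$ is independent with density $\frac\kappa2e^{-\kappa|z|}$. Take $f_\pm(x)=\pm x$, and suppose $\ell\ge h+1/\kappa$ and $\alpha\le e^{-\kappa\ell}/2$. Then $\E S(\hC)\to S^*$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

The idea is that a core much heavier than its collar must hold the majority of some true cluster. As there are $K$ disjoint cores and $K$ clusters, this matches the two. Connectivity then converts the observable mass of the collars into a bound on the unobservable mass that each cluster places beyond them.

\begin{remark}
Part (c) is the example of Section~\ref{sec:prelude}. There, Algorithm~\ref{alg:collar} is valid under both indistinguishable laws and attains the oracle size under the first, while \eqref{eq:floor} holds for every estimator. Since $R_Q$ decreases when a rule is enlarged, the union of $\hC$ with the output of \cite{nath} satisfies both (a) and \eqref{eq:source}.
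\end{remark}

\section{Examples}

\paragraph{High-Dimensional Clusters} Use signed distances, and suppose that, after relabeling, $P^*(f_{Y^*}(X)\le h)\le\delta$. If $f_k(x)>h$, then $f_j(x)<-h$ for all $j\neq k$. Hence $P_X^*(B)\le\delta$ and $\gamma\ge(1-e^{-2\kappa h})\pi_{\min}-2\delta$, where $\pi_{\min}$ is the smallest cluster weight. Suppose
\[
\delta<\min\bigl\{2\alpha\sinh(\kappa h),\ (1-e^{-2\kappa h})\pi_{\min}/2\bigr\}.
\]
By Theorem~\ref{thm:connected}(b), with high probability Algorithm~\ref{alg:collar} uses radius zero and returns singletons off the decision boundaries. The calibration size needed does not depend on $p$. Thus an accurate hard clustering can be certified without labels.

\paragraph{Nonlinear Clusters} Consider the model $X=Z+sZ'$, where $Z'\sim N(0,I_p)$ is independent of $(Z,Y)$ and $s\in[0,\bar s]$ is unknown. The clusters of $Z$ are $\kappa$-connected, lie in a fixed closed ball, and have supports at least $\delta>0$ apart. Their shapes are otherwise unknown. This includes moons and concentric circles observed with Gaussian noise.

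The model is weakly closed. Along a subsequence, the weights, the noise level and the cluster laws converge. Separation passes to the limit, and so does connectivity by Lemma~\ref{lem:connected}(iii).

It is also identifiable. If two representations had different noise levels, characteristic functions would show that one compactly supported law is a nontrivial Gaussian convolution of another, which is impossible. So $s$ and the law of $Z$ are determined. Next, a compactly supported $\kappa$-connected law has connected support. Otherwise some isolated piece has mass in $(0,1/2]$, and the distance to that piece violates \eqref{eq:connected}. The clusters are therefore the connected components of the support of $Z$. Corollary~\ref{cor:oracle} now gives finite-sample coverage and asymptotically oracle size, however much the noisy clusters overlap.

\section{Discussion}

Consistent estimation of the label law is not necessary for valid cluster-label sets. What is necessary is a model for a cluster, and for weakly closed models Theorem~\ref{thm:main} determines the best limiting size. This includes nonidentifiable models such as $\cM_\kappa$.

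Our results are theoretical and have limits. We do not claim that Algorithms~\ref{alg:main} and~\ref{alg:gauss} are computationally efficient. The $1/n$ rate has constants that depend on the mixture, and it is proved for Algorithm~\ref{alg:gauss}, which does not retain the bound \eqref{eq:source} outside the model. Algorithm~\ref{alg:collar} needs a lower bound on $\kappa$, and we prove its optimality only at Laplace mixtures. A fast procedure that is optimal throughout $\cM_\kappa$ remains to be found.

\appendix

\section{Technical Lemmas}

\subsection{Certified Rules}

We use two known properties of the Gaussian kernel \cite{sriperumbudur,simon}. A finite signed measure $\nu$ with $\int\phi\,d\nu=0$ is zero. For probability measures, $\|m_{Q_i}-m_Q\|\to0$ implies weak convergence of the covariate marginals. Throughout, $\xi=\hat m-m^*$. It is independent of the training split, and $\E\xi=0$ and $\E\|\xi\|^2\le1/N$. The quantity $U(C)$ is measurable, being a supremum of continuous functions of $(\lambda,\hat m)$.

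\begin{lemma}\label{lem:valid}
If a data-dependent randomized rule $C$ is certified almost surely, then $\E R_{P^*}(C)\le\alpha+\Dapp$.
\end{lemma}
\begin{proof}
Fix $Q\in\cM$ and let $\delta=m_Q-m^*$. By certification and \eqref{eq:transfer}, $R_{P^*}(C)\le\alpha+T(Q)+\TV(P^*,Q)$. Since $m_Q-\hat m=\delta-\xi$,
\[
\E T(Q)=\E\langle\lambda,\delta\rangle+L\|\delta\|^2+L\bigl(\E\|\xi\|^2-1/N\bigr)\le\sqrt{2\alpha L}\,\|\delta\|+L\|\delta\|^2.
\]
Take expectations and then the infimum over $Q$.
\end{proof}

We also use the Neyman--Pearson identity behind \cite{sadinle}. Write $\rho(C)=P^*(Y^*\notin C(X))$. Let $t>0$, and let $C^*$ satisfy $\{y:p^*(y\mid x)>t\}\subseteq C^*(x)\subseteq\{y:p^*(y\mid x)\ge t\}$ and $\rho(C^*)=\alpha$. Since $tS(C)+\rho(C)=1+\E\sum_y(t-p^*(y\mid X))1\{y\in C(X)\}$, every rule satisfies
\begin{equation}\label{eq:np}
t\{S(C)-S(C^*)\}+\rho(C)-\alpha=\E\sum_y|p^*(y\mid X)-t|\,1\{y\in C(X)\triangle C^*(X)\}.
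\end{equation}
Applying this to the best relabeling of each realization of a randomized rule shows that $S(C^*)=S^*$.

\subsection{Gaussian Mixtures}

Fix $P^*=P_{\theta^*}$ with $\theta^*\in\Theta$, and write $J,g,C^*,t^*$ for the objects at $\theta^*$. Let $G(x)=1+\|x\|^2$, and let $F$ be the distribution function of $V=p^*(Y^*\mid X)$. The symbols $\lesssim$ and $c$ involve constants depending only on $(\theta^*,\alpha)$. For randomized rules, $\rho_\theta$ and $g_\theta$ are averaged over the seed.

\begin{lemma}\label{lem:gauss}\leavevmode
\begin{enumerate}
\item[(i)] On a closed ball in $\Theta$ around $\theta^*$, the first two derivatives of $m_\theta$ and $\rho_\theta(C)$ are bounded uniformly in $C$, and $|p_\theta(y\mid x)-p^*(y\mid x)|\lesssim\|\theta-\theta^*\|G(x)$. The joint density satisfies $\|\nabla_\theta p_{\theta^*}(x,y)\|\lesssim G(x)p_X^*(x)$.
\item[(ii)] $J$ is injective. There is $\eta>0$ such that every $Q\in\cG$ with $\|m_Q-m^*\|\le\eta$ is a relabeling of some $P_\theta$, with $\theta$ in that ball and $\|\theta-\theta^*\|\lesssim\|m_Q-m^*\|$.
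\item[(iii)] $F$ is continuous. For almost every $\alpha$, we have $|F(t)-\alpha|\gtrsim|t-t^*|$ on $[-1,1]$, and
\begin{equation}\label{eq:margin}
\sum_y\E\bigl[G(X)\,1\{|p^*(y\mid X)-t^*|\le sG(X)\}\bigr]\lesssim s\quad\text{for all }s>0.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) On the ball, the gradient and Hessian of $\log p_\theta(x,y)$ are $O(G(x))$. Hence so is the gradient of $p_\theta(y\mid x)$. Gaussian moments are uniformly bounded there, so we may differentiate under the integrals defining $m_\theta$ and $\rho_\theta(C)$, and the bounds follow.

(ii) Suppose $Jv=0$. Then the derivative of the marginal density in the direction $v$ vanishes. Let $(\dot\pi_k,\dot\mu_k,\dot\Sigma_k)$ be the corresponding changes of the parameters. Integrating against $e^{sw^\top x}$ gives, for all $s\in\R$ and $w\in\R^p$,
\[
\sum_k\Bigl(\dot\pi_k+\pi_ks\,w^\top\dot\mu_k+\tfrac12\pi_ks^2w^\top\dot\Sigma_kw\Bigr)e^{sw^\top\mu_k+s^2w^\top\Sigma_kw/2}=0.
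\]
For almost every $w$, the pairs $(w^\top\Sigma_kw,w^\top\mu_k)$ are distinct. Letting $s\to\infty$ shows that the polynomial factors vanish one at a time, in decreasing lexicographic order of these pairs. Thus $v=0$.

If $Q_i\in\cG$ and $m_{Q_i}\to m^*$, then $(Q_i)$ is tight. Every limit point lies in $\cG$ and has marginal $P_X^*$, so its clusters have densities. Finite mixtures of nonsingular Gaussians are identifiable \cite{yakowitz}, so the limit is a relabeling of $P^*$. Weak convergence of Gaussians implies convergence of their parameters. Hence $\theta$ is as close to $\theta^*$ as we wish once $\eta$ is small. Taylor's formula and the injectivity of $J$ give the inequality.

(iii) Each $p^*(y\mid\cdot)$ is real analytic. It is nonconstant, since otherwise $P_X^*$ would be a single Gaussian. Its gradient is therefore nonzero almost everywhere, so $p^*(y\mid X)$, and hence $V$, has an absolutely continuous law on $(0,1)$.

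Define the finite measure $\Gamma(A)=\sum_y\E[G(X)^3\,1\{p^*(y\mid X)\in A\}]$. By Lebesgue's differentiation theorem, $F$-almost every $t$ satisfies $F'(t)>0$ and $\sup_{s>0}\Gamma([t-s,t+s])/s<\infty$. As $F(V)$ is uniform, $t^*$ is such a point for almost every $\alpha$. The first bound follows from $F'(t^*)>0$ and monotonicity. Splitting according to $2^j\le G<2^{j+1}$ bounds the left side of \eqref{eq:margin} by
\[
\sum_{j\ge0}4^{-j}\,\Gamma\bigl([t^*-2^{j+1}s,\,t^*+2^{j+1}s]\bigr)\lesssim s.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:threshold}
Let $\alpha$ be as in Lemma~\ref{lem:gauss}(iii). Let $C(x)=\{y:u(x,y)>t\}$, where $t\in[-1,1]$ and $u$ may depend on a seed. Suppose $|u(x,y)-p^*(y\mid x)|\le aG(x)$ for a constant $a>0$, and put $z=a+|\rho(C)-\alpha|$. Then
\[
\|g(C)-g(C^*)\|\lesssim z,\qquad S(C)\le S^*+\frac{\alpha-\rho(C)}{t^*}+cz^2.
\]
\end{lemma}
\begin{proof}
Let $s=|t-t^*|$. We first show that $s\lesssim z$, and may assume $s>a$. By \eqref{eq:margin}, the event
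\[
E=\{aG(X)>s/2,\ |V-t^*|\le aG(X)\}
\]
has probability at most $(2a/s)\,\E[G(X)1\{|V-t^*|\le aG(X)\}]\lesssim a$. If $t>t^*$, then off $E$ the inequality $V\le t^*+s/2$ implies $u(X,Y^*)\le t$. Hence $\rho(C)\ge F(t^*+s/2)-ca$. If $t<t^*$, then off $E$ the inequality $u(X,Y^*)\le t$ implies $V\le t^*-s/2$. Hence $\rho(C)\le F(t^*-s/2)+ca$. In both cases Lemma~\ref{lem:gauss}(iii) gives $s\lesssim z$.

If $y\in C(x)\triangle C^*(x)$, then $|p^*(y\mid x)-t^*|\le(a+s)G(x)$. By Lemma~\ref{lem:gauss}(i) and \eqref{eq:margin}, $\|g(C)-g(C^*)\|\lesssim a+s$. By \eqref{eq:margin} again, the right side of \eqref{eq:np} at threshold $t^*$ is $\lesssim(a+s)^2$.
\end{proof}

\subsection{Connected Measures}

\begin{lemma}\label{lem:connected}
Let $\nu$ be $\kappa$-connected, let $f$ be $1$-Lipschitz, and put $\beta=\nu(|f|\le h)$.
\begin{enumerate}
\item[(i)] If $\nu(f>h)\le1/2$, then $(1-e^{-2\kappa h})\,\nu(f>h)\le\beta$.
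\item[(ii)] If $\nu(f>h)>1/2$, then $\nu(f<-r)\le\beta e^{-\kappa r}/(2\sinh\kappa h)$ for all $r\ge0$.
\item[(iii)] Weak limits of $\kappa$-connected measures are $\kappa$-connected. Hence $\cM_\kappa$ is weakly closed.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $\nu(f>-h)\le1/2$, then \eqref{eq:connected} for $-f$ gives $\nu(f>h)\le e^{-2\kappa h}\{\nu(f>h)+\beta\}$, which suffices. Otherwise $f$ has a median $m\in[-h,h]$. Applying \eqref{eq:connected} to $f$ and $-f$ gives
\[
\beta\ge1-\tfrac12e^{-\kappa(h+m)}-\tfrac12e^{-\kappa(h-m)}\ge1-e^{-\kappa h}\cosh(\kappa h)=\tfrac12(1-e^{-2\kappa h}),
\]
which also suffices.

(ii) Let $H(t)=\nu(f<t)$. Since $H(h)\le1/2$, the function $e^{-\kappa t}H(t)$ is nondecreasing on $(-\infty,h]$. With $r'=\min\{r,h\}$,
\[
\beta\ge H(h)-H(-h)\ge(e^{\kappa h}-e^{-\kappa h})\,e^{\kappa r'}H(-r')\ge2\sinh(\kappa h)\,e^{\kappa r}H(-r).
\]

(iii) Let $\kappa$-connected $\nu_i$ converge weakly to $\nu$, fix $f$, and define $H$ as above. We claim that $H$ is not identically $1/2$ on any open interval. Otherwise take $t_1<t_2<t_3$ in that interval. For each $i$, either $\nu_i(f<t_2)\le1/2$ or $\nu_i(f>t_2)\le1/2$. So either $\nu_i(f<t_1)\le e^{-\kappa(t_2-t_1)}/2$ or $\nu_i(f>t_3)\le e^{-\kappa(t_3-t_2)}/2$. But both left sides tend to $1/2$, a contradiction.

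Thus $H(t)\le1/2$ implies $H(t')<1/2$ for all $t'<t$. Inequality \eqref{eq:connected} therefore passes to the limit at continuity points $s'<t'<t$ of $H$. Letting $s'\uparrow s$ and $t'\uparrow t$ and using left continuity completes the proof.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $\hat D\in\mathfrak D$ be the selected mixture.

(a) Lemma~\ref{lem:valid} gives the bound with $\Dapp$. Conditionally on the training split, apply Hoeffding's inequality for each $j\ge1$ and each $\sigma$. With probability at least $1-\sum_{j\ge1}1/(2j^2N)\ge1-1/N$, we have $R_{\hat p}(D_j)\le\tilde R(D_j)$ for all $j$, the case $j=0$ being trivial. On this event, Step~3 gives $R_{\hat p}(\hat D)\le\alpha-1/N$. Hence $\E R_{\hat p}(\hat D)\le\alpha$, and \eqref{eq:transfer} gives the bound with $\Dest$.

(c) Regard $\hC'$ as a randomized rule whose seed includes the data. Its distribution, like that of $\hat p$, depends on the joint law only through $P_X^*$. Apply the assumed guarantees to the laws $P_X^*\times q$. This gives $R_q(\hC')\le\alpha+\delta_n$ for all $q\in\cQ:=\cQ^*\cup\{\bar p\}$, where $\delta_n=\E d(\hat p,\bar p)$. Replacing $\hC'$ by $[K]$ with probability $\delta_n/(\alpha+\delta_n)$ makes it feasible for $\OPT(\cQ)$. Thus $\OPT(\cQ)\le\E S(\hC')+K\delta_n/\alpha$.

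(b) By (a) and (c), only the upper bound remains. Fix $0<a<\alpha/3$.

\emph{Step 1: a comparison rule.} Take a randomized rule $C$ that is feasible for $\OPT(\cQ)$ and has $S(C)\le\OPT(\cQ)+a$. Every Borel set can be approximated in $P_X^*$-measure by finite unions of closed rational boxes. Replace each realization of $C$ by the first $D_j$ that differs from it on a set of measure at most $a$. This yields a countable mixture with weights $w_j$. Each $R_q$ has increased by at most $a$, and $S$ by at most $Ka$.

Choose nonnegative rationals $w_j'\le(1-2a/\alpha)w_j$, finitely many of them nonzero, with $\sum_jw_j'\ge1-3a/\alpha$. Give the remaining weight to $D_0$. The resulting $D\in\mathfrak D$ satisfies
\begin{equation}\label{eq:comparison}
R_q(D)\le(1-2a/\alpha)(\alpha+a)\le\alpha-a\quad(q\in\cQ),\qquad S(D)\le\OPT(\cQ)+5Ka/\alpha.
\end{equation}

\emph{Step 2: it survives with probability tending to one.} The sets $\{(x,y):\sigma(y)\notin D_j(x)\}$ are closed. By the portmanteau theorem, $Q\mapsto R_Q(D)$ is weakly upper semicontinuous. We claim that for some $\eta>0$,
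\[
Q\in\cM,\quad\|m_Q-m^*\|\le\eta\quad\Longrightarrow\quad R_Q(D)\le\alpha-a/2.
\]
Otherwise there are $Q_i\in\cM$ with $m_{Q_i}\to m^*$ and $R_{Q_i}(D)>\alpha-a/2$. Their marginals converge weakly to $P_X^*$, so a subsequence of $(Q_i)$ converges to a law $Q$ with marginal $P_X^*$. Since $\cM$ is closed, $Q=P_X^*\times q$ with $q\in\cQ^*$. Upper semicontinuity gives $R_q(D)\ge\alpha-a/2$, contradicting \eqref{eq:comparison}.

On the event $\|\xi\|\le\eta/2$, whose probability tends to one, it follows that
\[
U(D)\le\max\{\alpha-a/2,\ 1-L\eta^2/4\}+L/N,
\]
which is eventually at most $\alpha$. Since $D$ is a fixed finite mixture, Hoeffding's inequality and \eqref{eq:transfer} give
\[
\tilde R(D)=R_{\hat p}(D)+o_P(1)\le\alpha-a+o_P(1),\qquad\tilde S(D)=S(D)+o_P(1).
\]
So $D$ survives both filters with probability tending to one.

\emph{Step 3: conclusion.} The union bound in (a) also shows that $S(D_j)\le\tilde S(D_j)$ for all $j$ with probability at least $1-1/N$. Hence, with probability tending to one,
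\[
S(\hat D)\le\tilde S(\hat D)\le\tilde S(D)+1/N=S(D)+o_P(1).
\]
As $S\le K$, we obtain $\limsup\E S(\hC)\le\OPT(\cQ)+5Ka/\alpha$. Let $a\downarrow0$.

If Step~3 of the algorithm is omitted, the same proof applies with $\cQ=\cQ^*$, $\delta_n=0$, and the statements about $\tilde R$ deleted.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
\begin{proof}
Part (a) is Lemma~\ref{lem:valid}.

(b) Let $\alpha$ be as in Lemma~\ref{lem:gauss}(iii), and put $a=\epsilon+\|m_{\tilde\theta}-m^*\|+1/N$. The choice of $\tilde\theta$ gives $\|m_{\tilde\theta}-m^*\|\le2\|m_{tr}-m^*\|+1/N$. Hence $\E a^2\lesssim\E\epsilon^2+1/N$. If $\hat p=p_{\tilde\theta}$, then Lemma~\ref{lem:gauss}(i)--(ii) and the bound $\epsilon\le1$ give $\epsilon\lesssim\|m_{\tilde\theta}-m^*\|$, so $\E\epsilon^2\lesssim1/N$.

Let $c_0\in(0,1]$ be a small constant. The event $a>c_0$ contributes at most $K\E a^2/c_0^2$ to the expected size. We therefore condition on a training split with $a\le c_0$.

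\emph{Step 1: the multiplier.} Relabeling $\hat p$ changes neither $U(C_t)$ nor $S(C_t)$, so assume that the identity attains $\epsilon$. Relabeling $\tilde\theta$ is an affine reparametrization and does not change $\lambda(\tilde\theta)$. By Lemma~\ref{lem:gauss}(ii), we may thus assume $\|\tilde\theta-\theta^*\|\lesssim a$.

Lemma~\ref{lem:gauss}(i) gives $|\rho(C_{\tilde\theta})-\alpha|\lesssim a$, and then Lemma~\ref{lem:threshold} gives $\|g(C_{\tilde\theta})-g(C^*)\|\lesssim a$. For small $c_0$, the least singular value of $J_{\tilde\theta}$ is bounded below, so $\|\lambda(\tilde\theta)\|\lesssim1$. Hence $\lambda=\lambda(\tilde\theta)$ if $L_0$ is large. Since $J_{\tilde\theta}^\top\lambda=g_{\tilde\theta}(C_{\tilde\theta})$, the derivative bounds imply
\begin{equation}\label{eq:multiplier}
\|\lambda\|\lesssim1,\qquad\|J^\top\lambda-g(C^*)\|\lesssim a.
\end{equation}

\emph{Step 2: a bound on $U$.} Let $C$ be any randomized rule, let $Q\in\cG$, and put $\delta=m_Q-m^*$. We claim that, for $L_0$ large,
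\begin{equation}\label{eq:majorant}
R_Q(C)-\langle\lambda,\delta\rangle\le\rho(C)+\|g(C)-J^\top\lambda\|^2+\tfrac L2\|\delta\|^2.
\end{equation}
If $\|\delta\|>\eta$, the left side is at most $1+2\|\lambda\|\le L_0\eta^2/2$. Otherwise $Q$ is a relabeling of $P_{\theta^*+v}$ with $\|v\|\lesssim\|\delta\|$. Then $R_Q(C)\le\rho_{\theta^*+v}(C)$, and Taylor's formula bounds the left side by
\[
\rho(C)+(g(C)-J^\top\lambda)^\top v+c\|v\|^2\le\rho(C)+\|g(C)-J^\top\lambda\|^2+c'\|\delta\|^2.
\]
This proves \eqref{eq:majorant}. Put $M=L\|\xi\|^2+L/N$ and $W=\langle\lambda,\xi\rangle+M$. Combining \eqref{eq:majorant} with $\|\delta-\xi\|^2\ge\frac12\|\delta\|^2-\|\xi\|^2$ gives
\begin{equation}\label{eq:Ubound}
U(C)\le\rho(C)+\|g(C)-J^\top\lambda\|^2+W.
\end{equation}

\emph{Step 3: a certified threshold.} Suppose $M\le c_0$. Since $L\ge1$, we have $W^2\lesssim M$. Lemma~\ref{lem:threshold} applies to $C_t$ with $u=\hat p-\zeta/N$. Together with \eqref{eq:multiplier}, it gives a constant $c_1$ such that
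\[
|\rho(C_t)-\alpha|\le a+2|W|\quad\Longrightarrow\quad\|g(C_t)-J^\top\lambda\|^2\le c_1(a^2+W^2).
\]
Decreasing $c_0$ does not affect $c_1$. We may therefore assume that $c_1a\le1$, $c_1|W|\le1$ and $a+2|W|<\min\{\alpha,1-\alpha\}$. The map $t\mapsto\rho(C_t)$ runs continuously from $0$ to $1$ on $[-1,1]$, so some $t$ satisfies
\[
\rho(C_t)=\alpha-W-c_1(a^2+W^2).
\]
For this $t$ we have $|\rho(C_t)-\alpha|\le a+2|W|$, and \eqref{eq:Ubound} gives $U(C_t)\le\alpha$. Hence $\hat t\ge t$. By Lemma~\ref{lem:threshold},
\[
S(C_{\hat t})\le S(C_t)\le S^*+\frac W{t^*}+c(a^2+W^2)\le S^*+\frac{\langle\lambda,\xi\rangle}{t^*}+c'(a^2+M).
\]
If $M>c_0$, the final bound on $S(C_{\hat t})$ holds after enlarging $c'$, because $S\le K$ and $|\langle\lambda,\xi\rangle|\lesssim1$. Given the training split, $\langle\lambda,\xi\rangle$ has mean zero and $\E M\le2L/N$. Averaging over both splits proves (b).

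(c) Under $P_v$, the oracle rule $C_v^*$ contains $+$ exactly when $x-v>-r$, and contains $-$ exactly when $x-v<r$. Here $r=\Phi^{-1}(1-\alpha)-1$, with $\Phi$ the standard normal distribution function. The threshold $t^*$ and the size $S^*$ do not depend on $v$. Let $S_v$ denote size under $P_v$, and let $w_v(x,y)=|p_v(y\mid x)-t^*|\,p_v(x)$. By \eqref{eq:np},
\[
\mathcal E_v(C):=t^*\{S_v(C)-S^*\}+R_{P_v}(C)-\alpha=\min_\sigma\sum_y\int w_v(x,y)\,1\{y\in\sigma(C(x))\triangle C_v^*(x)\}\,dx.
\]
Take $v=1/(2\sqrt n)$. We claim that $\mathcal E_0(C)+\mathcal E_v(C)\gtrsim v^2$ for every rule, with a constant depending only on $\alpha$.

Suppose the two minima are attained by the same permutation. On the interval $(-r+v/3,-r+2v/3)$, the two oracle rules disagree about $+$, and both weights for this label are $\gtrsim v$. The claim follows. Suppose instead that the permutations differ. On $[|r|+1,|r|+2]$, both oracle rules equal $\{+\}$ and all weights are bounded below. A set and its relabeling cannot both equal $\{+\}$, so the sum is $\gtrsim1$.

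The Kullback--Leibler divergence between the two covariate laws is at most $v^2/2$. By Pinsker's inequality, the two $n$-sample laws are within total variation $1/4$. Since $\mathcal E_0,\mathcal E_v\ge0$, we get $\E_0\mathcal E_0(\hC)+\E_v\mathcal E_v(\hC)\gtrsim1/n$. Finally, validity gives $t^*\{\E_uS_u(\hC)-S^*\}\ge\E_u\mathcal E_u(\hC)$ for $u\in\{0,v\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:connected}}
\begin{proof}
(a) By \eqref{eq:transfer}, it suffices to show $\E R_q(\hC)\le\alpha$ for each $q\in\cQ^*$. Let $\pi_j$ and $\nu_j$ be the weights and cluster laws of $P_X^*\times q$. Condition on the training split, and put $b=P_X^*(B)$.

Suppose first that $\gamma(P_X^*)\le0$. For some $k$, the variable $(1-e^{-2\kappa h})1_{A_k}(X)-1_{B_k}(X)$ has nonpositive mean, and it takes values in $[-1,1]$. By Hoeffding's inequality, its calibration average exceeds $\tau$ with probability at most $e^{-N\tau^2/2}=\alpha$. Otherwise the output is $[K]$, so $\E R_q(\hC)\le\alpha$.

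Suppose now that $\gamma(P_X^*)>0$. For each $k$, some cluster $j(k)$ of positive weight has $\nu_{j(k)}(A_k)>1/2$. If not, averaging Lemma~\ref{lem:connected}(i) over the clusters would give $(1-e^{-2\kappa h})P_X^*(A_k)\le P_X^*(B_k)$. The cores are disjoint, so $k\mapsto j(k)$ is injective and hence a permutation. Align the labels by its inverse. If the algorithm reaches Step~3, Lemma~\ref{lem:connected}(ii) gives
\[
R_q(\hC)\le\sum_k\pi_{j(k)}\,\nu_{j(k)}\bigl(f_k<-r(\hat b)\bigr)
\le\frac{e^{-\kappa r(\hat b)}}{2\sinh\kappa h}\sum_k\pi_{j(k)}\,\nu_{j(k)}(B)\le\frac{\alpha b}{\hat b}.
\]
If it stops at Step~2, then $R_q(\hC)=0$. Since $N\hat P(B)$ is binomial, $\E[b/\hat b]=1-(1-b)^{N+1}\le1$. This proves (a).

(b) By Hoeffding's inequality and a union bound over $k$, we have $\gamma(\hat P)>\gamma/2\ge\tau$ except with probability $Ke^{-N\gamma^2/8}$. Also, $\hat b\le\hat P(B)+1/N\le P_X^*(B)+s+1/N$ except with probability $e^{-2Ns^2}$. The claim follows because $r$ is nondecreasing.

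(c) Direct integration gives $b=e^{-\kappa\ell}\sinh(\kappa h)\le1/(2e)$ and $P_X^*(A_\pm)=(1-b)/2$. Hence
\[
\gamma(P_X^*)=e^{-\kappa h}\sinh(\kappa h)\bigl\{1-b-e^{-\kappa(\ell-h)}\bigr\}>0.
\]
So the algorithm reaches Step~3 with probability tending to one, and $r(\hat b)\to r(b)=\kappa^{-1}\log\{e^{-\kappa\ell}/(2\alpha)\}$ in probability. Size is bounded and continuous in the radius. Thus $\E S(\hC)$ converges to the size of $C^*(x)=\{y\in\{\pm1\}:yx\ge-r(b)\}$.

This rule has $\rho(C^*)=\frac12e^{-\kappa(\ell+r(b))}=\alpha$. Moreover, $p^*(y\mid x)$ is a positive nondecreasing function of $yx$. So \eqref{eq:np} applies with $t=p^*(+\mid-r(b))$, and $S(C^*)=S^*$.
\end{proof}

\end{document}
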